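\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\FLew}{\ensuremath{\mathrm{FL}_{\mathrm{ew}}}}
\newcommand{\A}{\ensuremath{\mathcal{A}}}
\newcommand{\Bool}{\ensuremath{\{0,1\}_{\mathrm{B}}}}
\newcommand{\SAT}{\ensuremath{\mathrm{SAT}}}
\newcommand{\SATPOS}{\ensuremath{\mathrm{SATPOS}}}

\begin{document}

\title{Classical satisfiability in $\FLew$-algebras: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hanikov\'a and Savick\'y determined when the terms satisfiable in an $\FLew$-algebra
are exactly the classically satisfiable ones. For full satisfiability, this happens iff
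the algebra has a homomorphism onto the two-element Boolean algebra. For positive
satisfiability, it happens iff the algebra is nontrivial and weakly contractive.
We derive both characterizations, in a few lines each, from one lemma on products of
elements of the form $a\vee\neg a$. The lemma is proved directly from the axioms and
Zorn's lemma. No reduction to finitely generated algebras, ultraproduct, compactness
theorem or Glivenko theorem is used. As a by-product, a one-variable term known to test
classical satisfiability in $\FLew$-chains is shown to test it in all $\FLew$-algebras.
\end{abstract}

\section{Introduction}

This note is concerned with those $\FLew$-algebras that satisfy no more terms than
the two-element Boolean algebra $\Bool$ does. A term is \emph{satisfiable} in an algebra
if it can take the value $1$ there, and \emph{positively satisfiable} if it can take a
value other than $0$. Either notion is called \emph{classical} in the algebra if it
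yields the same terms as in $\Bool$. The main result of Hanikov\'a and Savick\'y
\cite{HS} has two parts (Theorem~4.9 and Corollary~5.5 there):
\begin{itemize}
\item a nontrivial $\FLew$-algebra has classical positive satisfiability iff it is
weakly contractive, that is, iff it satisfies $x\wedge\neg x\approx 0$;
\item an $\FLew$-algebra has classical satisfiability iff it has a homomorphism
onto $\Bool$.
\end{itemize}

In \cite{HS} the two parts have unrelated proofs. The first rests on the Glivenko theorem
of Cignoli and Torrens \cite{CT}. The second is initially proved for an algebra with $k$
generators: a conjunction of $2^k$ terms is used to find Boolean values for the generators,
and these values are shown to extend to a well-defined map. An arbitrary algebra is then
embedded in an ultraproduct of its finitely generated subalgebras. One can shorten this
by the standard method of diagrams (cf.~\cite{Hodges}): introduce a variable for each
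element, write the operation tables as a propositional theory, check that its finite
subsets are classically satisfiable, and apply the compactness theorem. This delegates
the construction of the two-valued map to compactness, and it leaves the part on weak
contraction to be proved separately.

The proof given here stays inside the algebra, and it uses the assumption of classical
satisfiability only for the explicit terms
\begin{equation}\label{eq:tau}
\neg\bigl((x_1\vee\neg x_1)\cdots(x_n\vee\neg x_n)\bigr).
\end{equation}
If these are not satisfiable, then no product of elements $a\vee\neg a$ is $0$.
A lattice ideal that is maximal among those avoiding all such products is then the zero set
of a homomorphism onto $\Bool$. In a weakly contractive algebra one can add any nonzero
element to the list of permitted factors, and this settles positive satisfiability too.

The ingredients are familiar. The maximal ideal argument is Krull's construction of prime
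ideals \cite{Krull}. The connection between two-element quotients and the filter generated
by the elements $a\vee\neg a$ belongs to the theory of bipartite MV- and MTL-algebras
\cite{DLS,NEG}; our Lemma~\ref{lm:main} is a version of it, and we claim no novelty for
its statement. One-variable instances of (\ref{eq:tau}) occur in the work of
Je\v{r}\'abek \cite[Theorem~3.6]{Jer}, who shows that the rules
$\neg((p\vee\neg p)^n)/\bot$ form a basis of the passive admissible rules in extensions
of BL; his basis for {\L}ukasiewicz logic uses the exponent $3$. Aglian\`o and Ugolini
\cite{AU} relate classical contradictions to passive structural completeness in
substructural logics with weakening. Our contribution is to observe that the one lemma
replaces the machinery behind both characterizations.

Having explicit terms also gives something more. By \cite[Theorem~5.1]{HS}, a nontrivial
$\FLew$-chain has classical satisfiability iff $(\neg x\to x)\wedge\neg(x^3)$ is not
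satisfiable in it. We remove the assumption of linearity; to our knowledge, this is new.

\medskip
{\bf Paper structure overview.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:hom} proves the lemma.
Sections~\ref{sec:pos} and~\ref{sec:full}, which can be read in either order, deduce the
two characterizations (Theorems~\ref{th:pos} and~\ref{th:full}).
Section~\ref{sec:term} treats the one-variable term (Theorem~\ref{th:term}) and is not
needed for the main result.

\section{Preliminaries}
\label{sec:prelim}

This section collects the definitions and the rules of calculation that we use;
see \cite{GJKO} for background.

\begin{definition}
An \emph{$\FLew$-algebra} is an algebra $\A=\langle A,\cdot,\to,\wedge,\vee,0,1\rangle$ in which
\begin{itemize}
\item[(1)] $\langle A,\wedge,\vee\rangle$ is a lattice with bottom $0$ and top $1$;
\item[(2)] $\langle A,\cdot,1\rangle$ is a commutative monoid;
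\item[(3)] $a\cdot b\le c$ iff $a\le b\to c$, for all $a,b,c\in A$.
\end{itemize}
\end{definition}

We write $ab$ for $a\cdot b$ and $\neg a$ for $a\to 0$. An empty product, such as $a^0$,
equals $1$. The algebra is \emph{nontrivial} if $0\ne1$, and \emph{weakly contractive} if
$a\wedge\neg a=0$ for every $a\in A$.

\begin{fact}\label{fact}
The following hold in every $\FLew$-algebra.
\begin{itemize}
\item[(1)] $a(b\vee c)=ab\vee ac$. Hence multiplication is monotone and $ab\le a\wedge b$.
\item[(2)] $a\to b=1$ iff $a\le b$, and $ab=0$ iff $a\le\neg b$.
Hence $\neg 0=1$, $a\cdot\neg a=0$, and $\neg$ reverses the order.
\item[(3)] $a(a\to b)\le b$ and $\neg a\vee b\le a\to b$.
\end{itemize}
\end{fact}

\begin{proof}
Each side of the identity in (1) is below an element $d$ iff $b,c\le a\to d$.
The equivalences in (2) and the first inequality in (3) are instances of residuation.
The last inequality follows from $a(\neg a\vee b)=ab\le b$.
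\end{proof}

Let $\SAT(\A)$ be the set of terms taking the value $1$ under some assignment in $\A$,
and $\SATPOS(\A)$ the set of terms taking a nonzero value under some assignment.
Each of these sets is \emph{classical} if it equals $\SAT(\Bool)$.
In a nontrivial $\A$ the elements $0$ and $1$ form a copy of $\Bool$, so that
\begin{equation}\label{eq:incl}
\SAT(\Bool)\subseteq\SAT(\A)\subseteq\SATPOS(\A).
\end{equation}
Homomorphisms preserve $0$ and $1$; thus every homomorphism to $\Bool$ is onto.
An \emph{ideal} of $\A$ is a nonempty subset of $A$ that is closed downwards and under $\vee$.

\section{On two-valued homomorphisms}
\label{sec:hom}

Both characterizations rest on the following lemma.

\begin{lemma}\label{lm:main}
Let $\A$ be an $\FLew$-algebra. Suppose that $S\subseteq A\setminus\{0\}$ is closed under
multiplication and contains $a\vee\neg a$ for every $a\in A$. Then some homomorphism
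$h\colon\A\to\Bool$ sends all of $S$ to $1$.
\end{lemma}

\begin{proof}
The ideal $\{0\}$ is disjoint from $S$, so by Zorn's lemma there is an ideal $I$ maximal
with this property. Let $h$ be $0$ on $I$ and $1$ elsewhere. Then $h$ is $1$ on $S$, in
particular at $1=1\vee\neg1$. As $I$ is an ideal, $h$ preserves $0$, $\vee$ and the order.

Let $a,b\notin I$. By maximality, there are $s,t\in S$ and $i,j\in I$ with $s\le i\vee a$
and $t\le j\vee b$. Then
$$ st\le(i\vee a)(j\vee b)\le i\vee j\vee ab, $$
and $st\notin I$ forces $ab\notin I$. Since $ab\le a\wedge b\le a,b$ holds for all $a$ and $b$,
it follows that $h$ preserves $\cdot$ and $\wedge$.

For $\to$, use Fact~\ref{fact}(3). If $h(a)=0$, then $h(a\vee\neg a)=1$ gives
$h(\neg a)=1$, so $h(a\to b)=1$. If $h(a)=1$, then $a(a\to b)\le b\le a\to b$ gives
$h(a\to b)=h(b)$.
\end{proof}

The least candidate for $S$ is
$$ E(\A)=\{(a_1\vee\neg a_1)\cdots(a_n\vee\neg a_n)\mid n\ge1,\ a_1,\dots,a_n\in A\}. $$

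\begin{remark}{\rm
A reader who takes quotients by filters and the Boolean prime ideal theorem for granted
can replace the proof by one sentence: the quotient of $\A$ by the filter generated by $S$
is nontrivial and satisfies $x\vee\neg x\approx1$, so it is a Boolean algebra and maps
onto $\Bool$.
}\end{remark}

\section{Weak contraction and positive satisfiability}
\label{sec:pos}

We show that in a weakly contractive algebra, every nonzero element is sent to $1$ by some
homomorphism onto $\Bool$. This gives the first characterization.

\begin{theorem}[{\cite[Theorem~4.9]{HS}}]\label{th:pos}
For a nontrivial $\FLew$-algebra $\A$, these conditions are equivalent:
\begin{itemize}
\item[(1)] $\A$ is weakly contractive;
\item[(2)] $x\wedge\neg x\notin\SATPOS(\A)$;
\item[(3)] $\SATPOS(\A)=\SAT(\Bool)$;
\item[(4)] $\SATPOS(\A)=\SAT(\A)$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (2) restates (1), and (3) implies (4) by (\ref{eq:incl}).
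Also (4) implies (2), because $a\wedge\neg a=1$ would give $1=a\cdot\neg a=0$.

Assume (1), and let a term $\varphi$ take a value $b\ne0$ in $\A$. For $a,c\in A$ and $k\ge1$,
\begin{align*}
c(a\vee\neg a)=0 &\quad\text{implies}\quad c\le\neg a\wedge\neg\neg a=0,\\
b^{k+1}=0 &\quad\text{implies}\quad b^k\le b\wedge\neg b=0.
\end{align*}
Removing one factor at a time, we see that $0$ is not in
$S=\{b^ke\mid k\ge0,\ e\in E(\A)\}$. Lemma~\ref{lm:main} gives a homomorphism
$h\colon\A\to\Bool$ with $h(b)=1$. Composing the assignment with $h$ shows that
$\varphi\in\SAT(\Bool)$. Together with (\ref{eq:incl}), this proves (3).
\end{proof}

\section{Full satisfiability}
\label{sec:full}

The second characterization is the case $S=E(\A)$ of the lemma. The equivalence of (1) and
(3) below is \cite[Corollary~5.5]{HS}.

\begin{theorem}\label{th:full}
For an $\FLew$-algebra $\A$, these conditions are equivalent:
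\begin{itemize}
\item[(1)] $\SAT(\A)$ is classical;
\item[(2)] $0\notin E(\A)$;
\item[(3)] $\A$ has a homomorphism onto $\Bool$.
\end{itemize}
\end{theorem}

\begin{proof}
If $0\in E(\A)$, then some term $\neg((x_1\vee\neg x_1)\cdots(x_n\vee\neg x_n))$ takes
the value $\neg0=1$ in $\A$, although it is constantly $0$ in $\Bool$. So (1) implies (2).
Lemma~\ref{lm:main} with $S=E(\A)$ shows that (2) implies (3).
Under (3), the homomorphism carries satisfying assignments in $\A$ to satisfying
assignments in $\Bool$; moreover $\A$ is nontrivial, so the inclusions (\ref{eq:incl})
apply and (1) follows.
\end{proof}

Since $\Bool$ is the only two-element $\FLew$-algebra up to isomorphism, condition (3)
says that $\A$ has a congruence with exactly two classes.

\begin{remark}{\rm
Some choice principle is unavoidable here. A nontrivial Boolean algebra has classical
satisfiability, provably in ZF, because its finitely generated subalgebras are finite.
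So the implication from (1) to (3) yields the Boolean prime ideal theorem, which ZF does
not prove (cf.~\cite{Jech}). For a countable algebra no choice is needed: run through an
enumeration, and add each element to the ideal whenever the ideal so generated
still avoids $S$.
}\end{remark}

\section{A single test term}
\label{sec:term}

This section shows that the terms (\ref{eq:tau}) can be replaced by the one term proposed
for chains in \cite[Theorem~5.1]{HS}. Given an $\FLew$-algebra $\A$, put
$$ P=\{\neg a\mid a\in A,\ a^2=0\}. $$
Then $1=\neg0\in P$. Every $c\in P$ satisfies $\neg c\le c$: if $c=\neg a$ and $a^2=0$,
then $a\le c$, whence $\neg c\le\neg a=c$.

\begin{lemma}\label{lm:shrink}
If $c\in P$, $u\le c$ and $u^2=0$, then there is $c'\in P$ with $c'\le c$ and $c'u=0$.
\end{lemma}

\begin{proof}
Write $c=\neg a$ with $a^2=0$. As $u\le\neg a$, we have
$(a\vee u)^2=a^2\vee au\vee u^2=0$. Take $c'=\neg(a\vee u)$.
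\end{proof}

\begin{theorem}\label{th:term}
For every $\FLew$-algebra $\A$, the set $\SAT(\A)$ is classical iff it does not contain
the term $(\neg x\to x)\wedge\neg(x^3)$.
\end{theorem}

\begin{proof}
An element $c$ satisfies the term iff $\neg c\le c$ and $c^3=0$. There is no such element
in $\Bool$, which proves one direction. For the other, suppose that $\SAT(\A)$ is not
classical; it suffices to find $c\in P$ with $c^3=0$. By Theorem~\ref{th:full}, we have
$d_1\cdots d_n=0$ for some elements $d_i=a_i\vee\neg a_i$.

We claim that for each $k=0,\dots,n$ there is $c\in P$ with
$$ c^{k+1}d_{k+1}\cdots d_n=0. $$
For $k=0$ take $c=1$. Given such a $c$ for some $k<n$, put $u=c^{k+1}d_{k+2}\cdots d_n$.
Then $u\le c$ and $ua_{k+1}=u\cdot\neg a_{k+1}=0$. Hence $u\le\neg a_{k+1}$ and
$u^2\le u\cdot\neg a_{k+1}=0$. Lemma~\ref{lm:shrink} supplies $c'\in P$ with
$(c')^{k+2}d_{k+2}\cdots d_n\le c'u=0$, which proves the claim.

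By the case $k=n$, there is a least $m\ge1$ such that $c^m=0$ for some $c\in P$.
Suppose $m\ge4$. Then $u=c^{m-2}$ satisfies $u\le c$ and $u^2=0$, so Lemma~\ref{lm:shrink}
supplies $c'\in P$ with $(c')^{m-1}\le c'u=0$, contrary to the choice of $m$.
Therefore $m\le3$ and $c^3=0$.
\end{proof}

The exponent $3$ cannot be lowered. In the MV-chain $\{0,1/3,2/3,1\}$ the element $2/3$
satisfies the term, but there is no $c$ with $\neg c\le c$ and $c^2=0$.

We also recover the remaining condition of \cite[Theorem~5.1]{HS}.

\begin{corollary}
A nontrivial $\FLew$-chain $\A$ has classical satisfiability iff $\neg$ has no fixed point
in $\A$ and the set $U=\{a\in A\mid a^2\ne0\}$ is closed under multiplication.
\end{corollary}

\begin{proof}
If $\SAT(\A)$ is classical, take a homomorphism $h\colon\A\to\Bool$. Since
$h(\neg a)\ne h(a)$, there is no fixed point. If $h(a)=1$, then $h(a^2)=1$ and $a\in U$.
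If $h(a)=0$, then $a\le\neg a$ by linearity, and $a\notin U$. So $U=h^{-1}(1)$, which is
closed under multiplication.

If $\SAT(\A)$ is not classical, Theorem~\ref{th:term} gives $c$ with $\neg c\le c$ and
$c^3=0$. Either $c^2=0$, and then $c=\neg c$, or else $c\in U$ while $c^2\notin U$.
\end{proof}

\section{Conclusion and further research}

Whether an $\FLew$-algebra has classical satisfiability depends only on whether some
product of elements $a\vee\neg a$ vanishes. A maximal ideal argument turns this
observation into a common proof of the two characterizations of \cite{HS}, and a further
finite calculation reduces the test to one term in one variable.

The latter result applies to classes as well: all nontrivial members of a class of
$\FLew$-algebras have classical satisfiability iff the class satisfies the quasi-identity
$$ (\neg x\to x)\wedge\neg(x^3)\approx1\ \Rightarrow\ 0\approx1. $$
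This may be useful in connection with the criterion for passive structural completeness
in \cite{AU}, which refers to all classical contradictions.

\bigskip
\noindent{\bf Unsolved problem.}
The proof of Theorem~\ref{th:term} uses commutativity of multiplication. Does a single term
test classical satisfiability in all $\mathrm{FL}_{\mathrm{w}}$-algebras, where
commutativity is not assumed?

\begin{thebibliography}{99}

\bibitem{AU}
P.~Aglian\`o and S.~Ugolini.
Structural and universal completeness in algebra and logic.
arXiv:2309.14151, 2023.

\bibitem{CT}
R.~Cignoli and A.~Torrens.
Glivenko like theorems in natural expansions of BCK-logic.
\emph{Mathematical Logic Quarterly}, 50:111--125, 2004.

\bibitem{DLS}
A.~Di~Nola, F.~Liguori, and S.~Sessa.
Using maximal ideals in the classification of MV-algebras.
\emph{Portugaliae Mathematica}, 50:87--102, 1993.

\bibitem{GJKO}
N.~Galatos, P.~Jipsen, T.~Kowalski, and H.~Ono.
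\emph{Residuated Lattices: An Algebraic Glimpse at Substructural Logics}.
Elsevier, 2007.

\bibitem{HS}
Z.~Hanikov\'a and P.~Savick\'y.
Term satisfiability in $\FLew$-algebras.
\emph{Theoretical Computer Science}, 631:1--15, 2016. arXiv:1501.02250.

\bibitem{Hodges}
W.~Hodges.
\emph{Model Theory}.
Cambridge University Press, 1993.

\bibitem{Jech}
T.~Jech.
\emph{The Axiom of Choice}.
North-Holland, 1973.

\bibitem{Jer}
E.~Je\v{r}\'abek.
Bases of admissible rules of {\L}ukasiewicz logic.
\emph{Journal of Logic and Computation}, 20:1149--1163, 2010.

\bibitem{Krull}
W.~Krull.
Idealtheorie in Ringen ohne Endlichkeitsbedingung.
\emph{Mathematische Annalen}, 101:729--744, 1929.

\bibitem{NEG}
C.~Noguera, F.~Esteva, and J.~Gispert.
On some varieties of MTL-algebras.
\emph{Logic Journal of the IGPL}, 13:443--466, 2005.

\end{thebibliography}

\end{document}
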